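\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\rm E}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cL}{{\cal L}}
\newcommand{\uc}{\underline{c}}
\newcommand{\Nlot}{N_{\rm lot}}

\begin{document}
\title{Bounds on the memory of a sampler for policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The values of many policies can be estimated from the experience of one
sampling policy. Peshkin and Mukherjee observed that a sampling policy
borrowed from universal coding can make the sample size polynomial in the
horizon $T$. That policy depends on the history even when the policies under
evaluation are reactive. We determine how much memory the gain requires. For
smooth classes with $k$ parameters, the best sampler with $M\le T^{k/2}$
states needs on the order of $M\exp(\Theta(T/M^{2/k}))$ episodes. For an
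arbitrary reactive class, we show that every finite-state sampler can be
decoded into a randomized cover of the class. Hence, if a sampler with $M$
states needs $N$ episodes, a lottery among reactive policies needs at most
$M^5N^{O(1)}$, and at most $MN^{O(\log^2T)}$ when action probabilities are
bounded away from zero. An example shows that the last exponent of $M$ is the
best possible.
\end{abstract}

\section{Introduction}
\label{intro}

An agent that learns by reinforcement has to compare many behaviors while
trying out only a few. Likelihood ratios allow a history produced by one
policy to count as evidence about another. How much it counts depends on the
policy that produced it, so the cost of evaluating a class of policies is
largely settled by the choice of the {\em sampling policy}.

Kearns, Mansour and Ng~\cite{KMN} evaluated a class from uniformly random
actions, with a sample size exponential in the horizon $T$. Peshkin and
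Mukherjee~\cite{PM} noticed that minimizing the largest likelihood ratio is
the same problem as minimizing regret under logarithmic loss. With Shtarkov's
solution~\cite{Shtarkov} and the covering number bounds of Cesa-Bianchi and
Lugosi~\cite{CBL}, they reduced the dependence on the horizon to about
$T^{k/2}$ for classes with $k$ parameters. Later work on logarithmic loss
replaced ordinary covers by sequential ones~\cite{RS,BFR}, and Liu, Attias and
Roy~\cite{LAR} found the exact minimax regret in the presence of observations.
These advances give better sampling policies, all of which may consult the
entire history.

Jia et al.~\cite{Jia} characterize the sample size for learning a
deterministic class with a generative model. Chen, Pacchiano and
Paschalidis~\cite{CPP} design sampling policies for evaluating several
policies in tabular environments. Neither work charges the sampler for its
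memory. Memory has been studied as an obstacle to evaluation when the logging
or target policy is given~\cite{ZJ,Jajoo,Luo}, and as a resource for
control~\cite{KES}. The closest lower bounds concern finite-state
predictors~\cite{MF,BOS}, and we explain in Section~\ref{device} why they do
not apply to samplers. We know of no earlier bound that relates the sample
size for a policy class to the memory of the best sampling policy.

In this work we give such bounds for every class of reactive policies. The
lower bounds hold for all estimators. The main theorem turns any finite-state
sampler into a cover of the class, in which a policy is approximated by a
random element of the cover. Its two consequences are a description of the
sample size attainable with $M$ states, and a limit on how many episodes
memory can save. For parametric classes we find the tradeoff up to constants
in the exponent: the polynomial bound of~\cite{PM} costs
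$(\frac k2+o(1))\log_2T$ bits. Finally, we construct a class whose minimax
regret is $O(\log T)$, but for which the product of the number of states and
the number of episodes is exponential in $T$.

Section~\ref{device} describes the question informally and
Section~\ref{notation} fixes the model. Section~\ref{sampling} collects the
facts about sampling that we need. Section~\ref{bounds} contains the decoding
procedure, the bounds and the example.

\section{Sampling with a Small Device}
\label{device}

The scenario that motivates~\cite{PM} has a light sensor which gathers
experience and a central computer which processes it. Computing likelihood
ratios is then the computer's job. The sensor only has to {\em draw} its
actions, and we ask what it must remember in order to do so.

Drawing from a distribution is easier than predicting with it. The state of a
predictor has to determine its forecast, and a time-invariant predictor with
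$M$ states loses $\Omega(1/M)$ per step against the class of
coins~\cite{MF}. A sampler can pick one of $M$ coins and keep tossing it,
which loses only $O(1/M^2)$ per step against coins that are not too biased.
Its conditional distribution given the past is a posterior mean, which takes
far more than $M$ values and is never stored. The same effect is the main
difficulty in a lower bound. By moving among its states, a sampler can imitate
averages of their behaviors, and it can make the average depend on the
observations it has seen.

A sampler has two uses for memory. It may keep a random choice made at the
start of the episode, and it may record what has happened since. We consider
one model that charges for both uses and another that charges only for the
second.

\section{Background and Notation}
\label{notation}

\paragraph{Environment}
There are two actions, $0$ and $1$, as in the bounds of~\cite{PM}, and a
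finite set $O$ of observations. An environment is a partially observable
Markov decision process ({\sc pomdp}) with any finite number of hidden states.
An episode lasts $T$ steps and produces a history $h$ of observations $o_t$,
actions $a_t$ and rewards. The return $R(h)$ lies in $[0,1]$.

\paragraph{Policy}
A {\em reactive} policy is a function $\pi:O\to[0,1]$, the probability of
action $1$. We also write $\pi(a|o)$ for the probability of action $a$. The
value of $\pi$ is $V(\pi)=\E_\pi R(h)$. Throughout, $\Pi$ is a nonempty class
of reactive policies. It has {\em floor} $\uc>0$ if
$\uc\le\pi(o)\le1-\uc$ for all $\pi\in\Pi$ and $o\in O$. We assume a floor
only where we say so.

\paragraph{Sampler}
An {\em $M$-state controller} has memory states $1,\dots,M$ and an initial
distribution on them. Given its state and the current observation, it draws an
action and a new state from a fixed joint distribution. An {\em assisted}
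controller also has a free clock and a free random seed. That is, a seed
$\omega$ is drawn for each episode from a finite set of any size, and all the
distributions may depend on $\omega$ and on $t$. A {\em lottery} draws one of
finitely many reactive policies, not necessarily in $\Pi$, and follows it for
the whole episode. Every lottery is an assisted controller with one state, and
a lottery among $M$ policies is an unassisted controller with $M$ states.

\paragraph{Sample size}
For a sampler $q$, let $N(q)$ be the least $N\ge1$ with the following
property. For every $\pi\in\Pi$, some estimator based on $N$ independent
episodes of $q$ satisfies
$$
\Pr\left(|\hat V(\pi)-V(\pi)|\le\tfrac15\right)\ge\tfrac34
\quad\mbox{in every environment.}
$$
This is weaker than simultaneous accuracy on $\Pi$, so lower bounds on $N(q)$
apply to the problem of~\cite{PM}. We write $N_M$, $N^+_M$ and $\Nlot$ for the
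minimum of $N(q)$ over $M$-state controllers, assisted $M$-state controllers
and lotteries, respectively.

\paragraph{Distances}
Let $\varphi(p)=\arcsin\sqrt p$, and let $b=\varphi(1)$ be the right angle.
Two coins with biases $p$ and $p'$ have Hellinger affinity
$\cos(\varphi(p)-\varphi(p'))$. Their relative entropy is therefore at least
$-2\log\cos(\varphi(p)-\varphi(p'))\ge(\varphi(p)-\varphi(p'))^2$. By
Chernoff's bound, the frequency $X$ of ones in $L$ tosses of a coin with bias
$p$ satisfies
\begin{equation}
\label{chernoff}
\Pr\left(|\varphi(X)-\varphi(p)|>u\right)\le2e^{-Lu^2}.
\end{equation}
For $0<g<1$ we use the divergence
$$
\chi^2(p,g)=\frac{(p-g)^2}{g(1-g)}=\frac{p^2}{g}+\frac{(1-p)^2}{1-g}-1,
$$
which is convex in $g$. Logarithms are natural. The letter $C$ stands for
positive constants, which may change from line to line and are absolute unless
stated otherwise.

\section{Sampling}
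\label{sampling}

\paragraph{Likelihood ratios}
Let $w_\pi(h)$ be the ratio of the probabilities of $h$ under $\pi$ and under
$q$. The factors that belong to the environment cancel, so the central
computer can evaluate it~\cite{PM}. The first lemma is the standard guarantee.

\begin{lemma}
\label{upper}
Suppose that $\E_\pi w_\pi\le\eta$ for all $\pi\in\Pi$ and all environments.
Then $N(q)\le101\eta$. Moreover, for $\epsilon,\delta\le\frac12$, all values
can be estimated simultaneously within $\epsilon$, with probability
$1-\delta$, from $O(\eta\,\epsilon^{-2}({\cal K}+\log(1/\delta)))$ episodes.
Here ${\cal K}$ is the metric entropy of $\Pi$ at radius
$\epsilon/(2\sqrt T)$ in the metric
$D(\pi,\pi')=\max_o|\varphi(\pi(o))-\varphi(\pi'(o))|$.
\end{lemma}
\begin{proof}
Under $q$, the variable $Rw_\pi$ has mean $V(\pi)$ and second moment at most
$\eta$. Since $\eta\ge1$, Chebyshev's inequality gives the first claim. For
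the second, use the median of means at each point of a cover and take a union
bound. By induction on $T$, the laws of an episode under $\pi$ and $\pi'$ have
affinity at least $\cos^TD$, where $D=D(\pi,\pi')$. Hence
$|V(\pi)-V(\pi')|\le(1-\cos^{2T}D)^{1/2}\le\sqrt T D$, which extends the
estimates to all of $\Pi$. \qed
\end{proof}

\begin{remark}
The bound stated in~\cite{PM} is linear in $1/\epsilon$. It has to be
quadratic, because the problem includes estimating the bias of a coin. Our
concern is the dependence on the horizon, which is carried by $\eta$.
\end{remark}

\paragraph{Tests}
A {\em test} consists of a randomized rule for producing observations and an
event $E$ determined by the random choices of the rule and the first $T$
actions. The next lemma is the usual argument that rewards which are never
seen cannot be estimated (compare~\cite{LMS}).

\begin{lemma}
\label{test}
If a test has $\Pr_\pi(E)\ge\frac12$ for some $\pi\in\Pi$, then
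$\Pr_q(E)\ge1/(2N(q))$.
\end{lemma}
\begin{proof}
Take two environments that follow the rule. The first pays nothing. The second
pays $1$ after the last action if $E$ has occurred. The values of $\pi$ are
$0$ and at least $\frac12$, so the probabilities of $\hat V(\pi)>\frac14$
differ by at least $\frac12$. The two data sets can be coupled to agree unless
$E$ occurs in some episode. Thus $N(q)\Pr_q(E)\ge\frac12$. \qed
\end{proof}

\paragraph{Sampling from a cover}
In an ordinary cover, one element must be close to $\pi$ at all observations.
We let the element be random and ask that it be close at each observation on
average.

\begin{definition}
A finitely supported distribution $\lambda$ on functions $g:O\to(0,1)$
{\em $r$-approximates} $\pi$ if
$\E_{g\sim\lambda}\,\chi^2(\pi(o),g(o))\le r$ for every $o\in O$. Let $\cU(r)$
be the least size of a set of functions that supports an $r$-approximation of
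every $\pi\in\Pi$. Let $\cW(r)$ be the infimum of those $W$ for which there is
a finitely supported distribution $\mu$ such that every $\pi\in\Pi$ has an
$r$-approximation $\lambda\le W\mu$.
\end{definition}

Taking $\mu$ uniform gives $\cW(r)\le\cU(r)$, and the constant function
$\frac12$ gives $\cU(1)=1$. The logarithms of $\cU$ and $\cW$ are real-valued
analogues of the deterministic and probabilistic representation dimensions
used in private learning~\cite{BNS,FX}.

\begin{lemma}
\label{lottery}
If every $\pi\in\Pi$ has an $r$-approximation $\lambda\le W\mu$, then the
lottery $\mu$ satisfies the hypothesis of Lemma~\ref{upper} with
$\eta=We^{rT}$.
\end{lemma}
\begin{proof}
Two applications of Jensen's inequality give
$$
\E_\mu\prod_tg(a_t|o_t)\ \ge\ \frac1W\prod_te^{\E_\lambda\log g(a_t|o_t)}
\ \ge\ \frac1W\prod_t\frac1{\E_\lambda[1/g(a_t|o_t)]}.
$$
So $w_\pi\le W\prod_t\E_\lambda[\pi(a_t|o_t)/g(a_t|o_t)]$. Under $\pi$, given
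the past and $o_t$, the $t$-th factor has mean
$1+\E_\lambda\chi^2(\pi(o_t),g(o_t))\le1+r$. \qed
\end{proof}

\section{Algorithm and Bounds}
\label{bounds}

We now prove a converse to Lemma~\ref{lottery}. Fix an $M$-state controller
$q$, possibly assisted, with $N=N(q)<\infty$, and put
$$
r=\frac{16\log(4N)}{T}.
$$
A {\em configuration} is a triple $z=(\omega,t,m)$ of a seed, a time and a
memory state. Let $\zeta$ be the distribution in which $\omega$ has its own
law, and $t\le T$ and $m\le M$ are independent and uniform. We let the
controller run past time $T$ by repeating its last rule. When $r\le1$, define
$$
\cL=\{1,2,4,\dots\}\cap[1,1/r],\qquad
u_L=\sqrt{\frac1L\log\frac2{rL}}\quad(L\in\cL).
$$

Table~\ref{decode} converts the controller into a lottery. It reads a
configuration as a reactive policy by presenting the same observation many
times. The run lengths are combined by intersecting confidence intervals, as
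in Lepski's method~\cite{Lepski}. The procedure makes no reference to the
policy being evaluated.

\begin{table}[ht]
\caption{From a controller to a lottery}
\label{decode}
\hrule\smallskip
{\bf Decoding stage} (input: a configuration $z$ and an observation $o$):
\begin{enumerate}
\item Run the controller once from $z$ on the input $o,o,o,\dots$
\item For $L\in\cL$, let $X_L$ be the frequency of ones in the first $L$
actions, and let $I_L=[\varphi(X_L)-u_L,\varphi(X_L)+u_L]\cap[0,b]$.
\item Find the largest $L^*\in\cL$ for which $\bigcap_{L\le L^*}I_L$ is
nonempty. Output the left endpoint $Y(z,o)$ of this intersection.
\end{enumerate}
{\bf Combining stage} (input: configurations $z_1,\dots,z_5$):
\begin{enumerate}
\item For each $o$, take the median of independent runs
$Y(z_1,o),\dots,Y(z_5,o)$. Let $\beta$ be the nearest point of
$[\sqrt r/2,\,b-\sqrt r/2]$.
\item Set $g_{z_1\dots z_5}(o)=\E\sin^2\beta$, averaging over the five runs.
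\end{enumerate}
{\bf Sampling stage}: draw $z_1,\dots,z_5$ independently from $\zeta$, and
follow $g_{z_1\dots z_5}$.
\smallskip\hrule
\end{table}

\subsection{Memory and Covering Numbers}

Fix $\pi\in\Pi$. A {\em block} $(o,L)$ consists of $L\in\cL$ consecutive steps
with observation $o$. It {\em fails} if its frequency $X$ of ones has
$|\varphi(X)-\varphi(\pi(o))|>u_L$. By~(\ref{chernoff}), a block played by
$\pi$ fails with probability at most $rL$. Let $f(z,o,L)$ be the probability
of failure when the block is played by the controller started in $z$. The key
step is to find one distribution of configurations that does almost as well as
$\pi$ on all blocks at once.

\begin{lemma}
\label{blocks}
Let $r\le1$. For every $\pi\in\Pi$ there is a distribution
$\lambda_\pi\le16MN\zeta$ such that
$$
\E_{z\sim\lambda_\pi}f(z,o,L)\le20rL
\qquad\mbox{for all $o\in O$ and $L\in\cL$.}
$$
\end{lemma}
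\begin{proof}
Let $\nu$ be any distribution on blocks and let $\bar L=\E_\nu L$. Call a
configuration $z$ {\em good} if $\E_\nu f(z,o,L)\le20r\bar L$. We claim that
\begin{equation}
\label{good}
\zeta(\mbox{good})\ge\frac1{16MN}.
\end{equation}
Granting this, $\lambda=\zeta(\,\cdot\mid\mbox{good})$ is at most
$16MN\zeta$ and has $\E_\lambda\E_\nu[f(z,o,L)-20rL]\le0$. This expression is
bilinear in $\lambda$ and $\nu$, which range over compact convex sets of
finite dimension. The minimax theorem gives one $\lambda$ that works for all
$\nu$, as required.

To prove~(\ref{good}), put $n=\lfloor T/(8\bar L)\rfloor$. Since
$\bar L\le1/r\le T/16$, we have $T/16\le n\bar L\le T/8$. The test draws a
time $t_1$ uniformly from $\{1,\dots,\lceil T/2\rceil\}$, and $n$ independent
blocks from $\nu$, of lengths $L_1,\dots,L_n$. It presents the blocks one
after another from time $t_1$ on, and shows a fixed observation at all other
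times. For the analysis we let all $n$ blocks finish, even after time $T$. Let
$F_i$ indicate that block $i$ fails, and let
$$
E=\Big\{\sum_iL_i\le T/2\ \mbox{ and }\ \sum_iF_i\le4nr\bar L\Big\}.
$$
Under the first condition the blocks end by time $T$, so this is a valid test.
Under $\pi$, Markov's inequality shows that each condition is violated with
probability at most $\frac14$. Lemma~\ref{test} gives $\Pr_q(E)\ge1/(2N)$.

Now let the controller act, and let $B_i$ indicate that block $i$ starts in a
configuration that is not good. Condition on the seed and on everything up to
the start of block $i$, including the memory state. The block is still a fresh
draw from $\nu$, so it fails with probability at least $20r\bar LB_i$. Since
$1-e^{-1}\ge\frac12$, the conditional mean of $e^{-F_i}$ is at most
$e^{-10r\bar LB_i}$. Therefore
$$
\E_q\exp\Big(10r\bar L\sum_iB_i-\sum_iF_i\Big)\le1.
$$
On $E\cap\{\sum_iB_i\ge n/2\}$ the exponent is at least
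$nr\bar L\ge rT/16=\log(4N)$, so this event has probability at most $1/(4N)$.
It follows that, with probability at least $1/(4N)$, more than $n/2$ blocks
start in good configurations at times no later than $T$.

Let $S(\omega)$ be the set of times $t\le T$ such that $(\omega,t,m)$ is good
for some $m$. The starting time $t_i=t_1+L_1+\dots+L_{i-1}$ of block $i$ is
independent of $\omega$ and takes each value with probability at most $2/T$.
Hence
$$
\frac n{8N}\le\sum_i\Pr\big(t_i\in S(\omega)\big)
\le\frac{2n}T\,\E|S(\omega)|\le2nM\,\zeta(\mbox{good}),
$$
which is~(\ref{good}). \qed
\end{proof}

Long blocks measure $\pi(o)$ accurately but are allowed to fail often. Short
blocks are coarse but reliable. The decoding stage obtains the benefits of
both.

\begin{lemma}
\label{tail}
Let $r\le1$, $\pi\in\Pi$ and $o\in O$. Draw $z$ from $\lambda_\pi$ and put
$Z=(Y(z,o)-\varphi(\pi(o)))^2/r$. Then for all $x\ge1$,
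$$
\Pr\big(Z>4x\log(2x)\big)\le80/x,
$$
and this probability is zero for $x>1/r$.
\end{lemma}
\begin{proof}
Write $\alpha=\varphi(\pi(o))$. If $\alpha\in I_{L'}$ for all $L'\le L$, then
$L^*\ge L$, and both $\alpha$ and $Y(z,o)$ lie in $I_L$. So
Lemma~\ref{blocks} gives
$$
\Pr\big(|Y(z,o)-\alpha|>2u_L\big)\le\sum_{L'\in\cL,\ L'\le L}20rL'\le40rL.
$$
For $2\le x\le1/r$, choose $L\in\cL$ with $1/(rx)\le L<2/(rx)$. Then
$u_L^2\le rx\log(2x)$ and $40rL\le80/x$, as needed. For $x<2$ the bound is
trivial. For $x>1/r$ we have $Z\le b^2/r<4x\log2$. \qed
\end{proof}

\begin{theorem}
\label{main}
Let $\Pi$ be any class of reactive policies, let $q$ be an $M$-state
controller, possibly assisted, with sample size $N$, and let
$r=16\log(4N)/T$.
\begin{enumerate}
\item[(a)] We have $\cW(Cr)\le(16MN)^5$. If $q$ is unassisted, then
$\cU(Cr)\le M^5$.
\item[(b)] Suppose that $\Pi$ has floor $\uc$, and let
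$r'=(C/\uc)\,r\log^2(2+1/r)$. Then $\cW(r')\le16MN$. If $q$ is unassisted,
then $\cU(r')\le M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\cU(1)=1$, we may assume $r\le1$. Fix $\pi$ and $o$, and write
$\alpha=\varphi(\pi(o))$ and $s_j=4\cdot2^j\log(2^{j+1})$.

(a) Draw $z_1,\dots,z_5$ independently from $\lambda_\pi$. Let $Z_5$ be the
squared distance from $\alpha$ to the median of the five decoded angles,
divided by $r$. If the median is far from $\alpha$, then so are at least three
of the angles. Lemma~\ref{tail} thus gives
$\Pr(Z_5>s_j)\le10\,(80/2^j)^3$, and
$$
\E Z_5^2\le s_0^2+\sum_{j\ge0}10\,s_{j+1}^2\,(80/2^j)^3\le C.
$$
Let $\beta$ be as in Table~\ref{decode} and let $\Delta=|\alpha-\beta|$. Then
$\Delta\le\sqrt r(\sqrt{Z_5}+\frac12)$ and
$\sin2\beta\ge\sin\sqrt r\ge\sqrt r/2$. We also have
$\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$ and
$|\sin(\alpha+\beta)|\le\sin2\beta+\Delta$. Consequently,
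$$
\chi^2(\sin^2\alpha,\sin^2\beta)
\le4\Delta^2\Big(1+\frac\Delta{\sin2\beta}\Big)^2
\le16r\big(1+\sqrt{Z_5}\big)^4.
$$
The right side has mean at most $Cr$. By convexity, averaging over the five
runs can only reduce the divergence, so
$\E\,\chi^2(\pi(o),g_{z_1\dots z_5}(o))\le Cr$.

The image of $\lambda_\pi^{\otimes5}$ under the combining stage is therefore a
$Cr$-approximation of $\pi$. It is at most $(16MN)^5$ times the image of
$\zeta^{\otimes5}$, which does not depend on $\pi$. If $q$ is unassisted, then
$g_{z_1\dots z_5}$ depends only on the five memory states, so at most $M^5$
functions occur.

(b) Use a single configuration. Let $G$ be the point of $[\uc,1-\uc]$ nearest
to $\sin^2Y(z,o)$, and let $g_z(o)$ be the mean of $G$ over the run. Since
$\sin^2$ is $1$-Lipschitz, $\chi^2(\pi(o),G)\le2rZ/\uc$. By Lemma~\ref{tail},
$$
\E Z\le s_0+\sum_{j\ge0,\ 2^j\le1/r}80\,s_{j+1}2^{-j}\le C\log^2(2+1/r).
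$$
Conclude as in (a), with $g_z$ in place of $g_{z_1\dots z_5}$. \qed
\end{proof}

Combining the theorem with Lemmas~\ref{upper} and~\ref{lottery} gives two
corollaries. The first describes how the sample size grows with the horizon
when all memory is counted.

\begin{corollary}
\label{rate}
Let $\rho(M)=\inf\{r:\cU(r)\le M\}$. For every reactive class and all $M$ and
$T$,
$$
\tfrac14\,e^{T\rho(M^5)/C}\ \le\ N_M\ \le\ 101\,M\,e^{T\rho(M)}.
$$
\end{corollary}

The second limits what can be gained by remembering the history.

\begin{corollary}
\label{exchange}
For every reactive class and all $M$ and $T$,
$$
\Nlot\le M^5\,(4N^+_M)^C .
$$
If the class has floor $\uc$, then also
$$
\Nlot\le M\,(4N^+_M)^{(C/\uc)\log^2(2+T)}.
$$
\end{corollary}

For instance, if $O(\log T)$ bits of memory suffice for a polynomial sample
size, then a lottery suffices as well. None of these bounds depends on the
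number of observations or of policies.

Theorem~\ref{main} also bears on the covering numbers in~\cite{PM}. For
unrestricted samplers, covers by fixed functions are wasteful, and sequential
covers can be much smaller~\cite{RS,LAR}. The theorem shows that a sampler
with little memory is again governed by covers by fixed functions, provided
they are randomized. For classes built from Boolean functions, the resulting
quantity is a familiar one.

\begin{corollary}
\label{boolean}
Let $\Pi=\{\frac14+\frac12\psi:\psi\in\Psi\}$ for a class $\Psi$ of Boolean
functions on $O$. Let $\Gamma$ be the number of bits that a party holding
$\psi$ must send to a party holding $o$ for the latter to find $\psi(o)$, with
public coins and error at most $\frac13$. Then
$$
\frac{\min(\Gamma,T)}C\ \le\ \min_M\log(4MN^+_M)\ \le\ C(\Gamma+1)\log(2T).
$$
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main}(a) with $N=N^+_M$. If the radius $Cr$ exceeds
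$\frac1{20}$, then $\log(4N)$ is at least a constant times $T$. Otherwise let
$W=(16MN)^5$, and let the parties share $\lceil3W\rceil$ draws from the
distribution $\mu$ constructed there. By rejection sampling, the sender finds
among them a function $g$ drawn from a $\frac1{20}$-approximation of its
policy, except with probability $e^{-3}$. It sends the index of $g$, and the
receiver rounds $g(o)$. A wrong answer implies $\chi^2\ge\frac14$, which has
probability at most $\frac15$. Hence $\Gamma\le C\log W$.

Conversely, $O(\log2T)$ repetitions reduce the error of a protocol to $1/T$.
Let $\mu$ be the law of $\frac14+\frac12\psi'$, where $\psi'$ is the
receiver's answer function for random coins and a uniformly random message.
Using the true message instead gives a $4/(3T)$-approximation that is at most
$e^{C(\Gamma+1)\log2T}\mu$. Now apply Lemmas~\ref{lottery}
and~\ref{upper}. \qed
\end{proof}

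\begin{remark}
Feldman and Xiao~\cite{FX}, building on Beimel, Nissim and
Stemmer~\cite{BNS}, showed that $\Gamma$ has the same order as the sample size
for learning $\Psi$ with pure differential privacy. Treating a memory state as
a message is the standard route to streaming lower bounds~\cite{AMS}. The
additional work here is needed because a sampler has to imitate $\pi$ only
with probability about $1/N$, and because its outputs are single random
actions.
\end{remark}

\subsection{Parametric Classes}

For the classes that give the polynomial bound in~\cite{PM}, a direct argument
removes both the fifth power and the logarithms. Call
$\Pi=\{\pi_\theta:\theta\in[0,1]^k\}$ {\em smooth} if it has floor $\uc>0$ and
meets two further conditions. First,
$|\pi_\theta(o)-\pi_{\theta'}(o)|\le\ell\|\theta-\theta'\|_\infty$ for all
$o$. Second, for some observations $o^1,\dots,o^k$, the set of vectors
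$(\pi(o^1),\dots,\pi(o^k))$ contains a cube of side $\sigma>0$. Examples are
the class of all policies with floor $\uc<\frac12$ on $k$ observations, and
logistic policies whose features span $\mathbb R^k$.

\begin{theorem}
\label{parametric}
For a smooth class there is a constant $C=C(k,\uc,\ell,\sigma)$ such that, for
all $T$ and all $1\le M\le T^{k/2}$,
$$
\frac MC\exp\Big(\frac{T}{CM^{2/k}}\Big)\ \le\ N_M\ \le\
CM\exp\Big(\frac{CT}{M^{2/k}}\Big).
$$
The lower bound holds even if the controller has a free clock.
\end{theorem}
\begin{proof}
A grid of $\lfloor M^{1/k}\rfloor^k$ parameters shows that
$\rho(M)\le CM^{-2/k}$, so the upper bound follows from
Corollary~\ref{rate}.

For the lower bound, fix a controller with sample size $N$. Given an integer
$j\ge1$, choose $j^k$ policies whose vectors form a grid of spacing
$\sigma/j$. Let $\kappa=\lceil2\sigma^{-2}\log(40k)\rceil$. A {\em round}
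presents each of $o^1,\dots,o^k$ for $\kappa j^2$ steps. It {\em names} a grid
policy if all $k$ frequencies of ones are at distance less than $\sigma/(2j)$
from that policy's probabilities. A round names at most one policy. By
Hoeffding's inequality, a round played by $\pi$ names $\pi$ with probability
at least $\frac{19}{20}$. The test presents
$n=\lfloor T/(k\kappa j^2)\rfloor$ rounds.

If $n\ge1$, Lemma~\ref{test} shows that the controller's first round names
each grid policy with probability at least $1/(2N)$, so $N\ge j^k/2$. Taking
the largest such $j$, or using $N\ge1$ if there is none, gives
$N\ge T^{k/2}/C$. This step is Rissanen's counting argument~\cite{Rissanen}
and does not use the limit on memory.

Now take $j=\lceil(30M)^{1/k}\rceil$. If $n=0$, then $T/M^{2/k}\le C$, and the
bound just proved suffices. So assume $n\ge1$. Say that round $i$ {\em favors}
$\pi$ if, from some memory state at its start, it names $\pi$ with probability
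greater than $\frac12$. Each round favors at most $M\le j^k/30$ policies.
Hence at most a third of the grid policies are favored by more than $(n-1)/10$
of the rounds $2,\dots,n$. Likewise, at most a third are named by the first
round with probability greater than $3/j^k$. Fix a policy $\pi$ of neither
kind.

Let $E$ be the event that $\pi$ is named by the first round and by at least
three quarters of the others. Markov's inequality gives
$\Pr_\pi(E)\ge1-\frac1{20}-\frac15$. Under the controller, the conditional
probabilities of naming $\pi$ in rounds $2,\dots,n$, given the past and the
memory state, add up to at most $0.55(n-1)$. By Lemma~\ref{test} and the
Azuma--Hoeffding inequality,
$$
\frac1{2N}\le\Pr\nolimits_q(E)\le\frac3{j^k}\,e^{-2(0.2)^2(n-1)}.
$$
Since $j^k\ge M$ and $n-1\ge T/(CM^{2/k})-2$, the lower bound follows. \qed
\end{proof}

Thus the sample size is polynomial in $T$ exactly when
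$M=\Omega((T/\log T)^{k/2})$. With $(1-\gamma)\frac k2\log_2T$ bits, for fixed
$0<\gamma<1$, it is $\exp(\Theta(T^\gamma))$. For a sensor of fixed size, no
choice of sampler or estimator removes the exponential dependence on the
horizon. The environment in the proof has $O(T^2)$ hidden states, since it
only keeps the time, a count within the round, a count of rounds and two
flags.

\subsection{Trading Memory for Experience}

In a smooth class, memory serves only to keep a random parameter, and a free
seed would replace it. In the next example the sampler has to remember an
observation. The idea comes from the class of lines in a finite plane, which
has Littlestone dimension two but large one-way communication
complexity~\cite{Aaronson,FX}. We use random curves in order to obtain
matching exponents.

\begin{theorem}
\label{example}
Let $T$ be sufficiently large and let $d=\lfloor e^{T/512}\rfloor$. There is a
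class of at most $d^2$ policies with floor $\frac14$, on $dT$ observations,
such that
$$
\frac{d}{CT^3M}\ \le\ N^+_M\ \le\ \frac{CT^3d}{M}
\qquad\mbox{for all }1\le M\le dT.
$$
With $M=dT$ states, an assisted controller keeps all likelihood ratios at most
$e(T+1)^2$.
\end{theorem}
\begin{proof}
{\em The class.} Let $O=\{1,\dots,T\}\times\{1,\dots,d\}$. A {\em curve} is
the graph of a function from $\{1,\dots,T\}$ to $\{1,\dots,d\}$. The
{\em excess} of $g:O\to[0,1]$ on a curve is its average on the curve minus its
average on $O$. Say that $g$ {\em fits} the curve if the excess is greater
than $\frac14$. We claim that there is a family of $J$ curves, with
$d^2/(4T^2)\le J\le d^2$, such that
\begin{enumerate}
\item[(i)] any two curves share at most one point, and
\item[(ii)] every $g$ fits at most $90d$ curves.
\end{enumerate}

Draw $J_0=\lfloor d^2/T^2\rfloor$ curves independently and uniformly. If $g$
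fits a curve, then $g$ rounded down to multiples of $\frac1{16}$ has excess
greater than $\frac3{16}$ on it. For a fixed rounded function and a random
curve, Hoeffding's inequality bounds the probability of this by
$e^{-2T(3/16)^2}\le e^{-T/15}$. There are $17^{dT}$ rounded functions, and
$J_0\le e^{T/30}$. So (ii) fails with probability at most
$$
17^{dT}\big(J_0e^{-T/15}\big)^{90d}\le\big(17e^{-3}\big)^{dT}<\tfrac12.
$$
The expected number of pairs of curves with two common points is at most
$J_0^2T^2/(4d^2)\le J_0/4$. With probability at least $\frac12$ there are at
most $J_0/2$ such pairs. Take an outcome in which this and (ii) both hold, and
delete one curve from each such pair. This proves the claim.

For each remaining curve $y$, let $\pi_y$ equal $\frac34$ on $y$ and $\frac14$
elsewhere.

\smallskip
{\em Lower bound.} Fix an assisted $M$-state controller with sample size $N$.
Let $v_z(o)$ be its probability of action $1$ in configuration $z$ at
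observation $o$. Each seed has $TM$ configurations. By (ii) and averaging,
there is a curve $y$ such that, with probability at least $1-90dTM/J$ over the
seed, none of that seed's functions $v_z$ fits $y$.

At each step the test draws a fair sign $\xi_t$. It shows a uniform point of
$y$ if $\xi_t=1$, and a uniform point of $O$ otherwise. Let
$E=\{\sum_t\xi_ta_t\ge3T/16\}$. Under $\pi_y$ the terms are independent with
mean $\frac14-\frac1{4d}$, so $\Pr_{\pi_y}(E)\ge\frac12$ for large $T$. Under
the controller in configuration $z$, the conditional mean of $\xi_ta_t$ is
half the excess of $v_z$ on $y$. For a seed with no fitting function this is
always at most $\frac18$, and the Azuma--Hoeffding inequality bounds the
probability of $E$ by $e^{-T/512}\le1/d$. Lemma~\ref{test} now gives
$$
\frac1{2N}\le\frac{90dTM}J+\frac1d\le\frac{361\,T^3M}d.
$$

{\em Upper bound.} Divide $O$ into $K=\lceil dT/M\rceil$ groups of at most $M$
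points. The seed has three independent parts: a uniform time
$\tau\in\{1,\dots,T+1\}$, a uniform group, and a list that contains each curve
of the family independently with probability $1/(T+1)$.

Before time $\tau$ the controller takes action $1$ with probability $\frac14$.
At time $\tau$ it uses probability $\frac34$ and stores the position of
$o_\tau$ within its group. Let $o^*$ be the point at that position in the
group named by the seed, or an arbitrary point if there is none. After time
$\tau$, the controller uses probability $\frac34$ if some listed curve passes
through both $o^*$ and the current observation, and $\frac14$ otherwise.

Fix a curve $y$ of the family and any sequence $o_1,\dots,o_T$. If the
sequence avoids $y$, then every seed with $\tau=T+1$ reproduces the action
probabilities of $\pi_y$. Otherwise they are reproduced whenever $\tau$ is the
first time on $y$, the group contains $o_\tau$, the curve $y$ is listed, and
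no listed curve joins $o_\tau$ to an observed point outside $y$. By (i), the
last condition excludes at most $T$ curves, none of them $y$. In either case,
the seed reproduces $\pi_y$ with probability at least
$$
\frac1{(T+1)^2K}\Big(1-\frac1{T+1}\Big)^T\ge\frac1{e(T+1)^2K}.
$$
Hence $w_{\pi_y}\le e(T+1)^2K$ on every history, and Lemma~\ref{upper}
completes the proof. \qed
\end{proof}

The minimax regret of this class is at most $1+2\log(T+1)$, so the approach
of~\cite{PM} evaluates all of it from $O(T^3)$ episodes at constant accuracy
and confidence. Yet every sampler with a polynomial sample size needs
$\Omega(T)$ bits, even with a free seed and clock. Up to factors polynomial in
$T$, each bit that is taken away doubles the number of episodes.

The example also shows that the exponent of $M$ in the second bound of
Corollary~\ref{exchange} cannot be lowered. At $M=dT$ we have
$N^+_M=O(T^2)$, so that bound reads
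$\Nlot\le Me^{O(\log^3T)}=M^{1+o(1)}$. On the other hand,
$\Nlot\ge N^+_1\ge M^{1-o(1)}$.

\section{Discussion and Future Work}
\label{future}

Minimax regret bounds the amount of experience needed to evaluate a class,
provided that the agent can carry out the minimax sampling policy. We have
shown what happens when it cannot. For reactive classes, the sample size of a
small controller is governed by randomized covering numbers, and a lottery over
a cover is close to the best use of its states. This affects the choice among
policy classes proposed in~\cite{PM}. A sensor with $m$ bits of memory
supports a polynomial sample size only for smooth classes with at most about
$2m/\log_2T$ parameters, however powerful the central computer is.

Theorem~\ref{main} loses either a fifth power in the number of states or a
squared logarithm in the radius. We do not know whether both losses can be
avoided at once, which would give $\Nlot\le M(4N^+_M)^C$ for every class. Our
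lower bounds concern the off-line setting, in which the sampler is fixed
before any data are seen, and they are worst-case over environments. It would
be useful to know how the tradeoff changes when the sensor may be reprogrammed
a few times. Policies that have memory of their own raise a further question,
since repeating one observation no longer reveals how they behave.

\end{document}
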